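# Bayes Optimality of Convolutional Ridge Regularizers with Controlled Pointwise Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridge regularizer filters an image and applies a scalar potential to each response. Slope constraints on the associated nonlinearities keep the reconstruction energy convex, but they also rule out universal approximation. We prove that they nevertheless cost nothing in accuracy on large images, provided that the filterbank is rich enough. For every ergodic image model with finite variance observed in white Gaussian noise, the minimum mean-square error is approached arbitrarily closely by the minimizer of a strongly convex energy. This energy needs only zero-mean, spectrally normalized filters and one shared linear spline with two knots. With channel-dependent splines, the same holds for convolutional inverse problems, even when entire frequency bands are missing. For each fixed modulus of weak convexity, ridge regularizers denoise as well as the best multivariate regularizer. In the convex case, the analysis and synthesis formulations reach the same limit. These results follow from a theorem on the emulation of deep convex regularizers by shallow ones.

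## 1 Introduction

Many methods recover an image $\mathbf x$ from data $\mathbf y\approx\mathbf H\mathbf x$ by minimizing
$$
\tfrac12|\mathbf y-\mathbf H\mathbf x|^2+\sum_{i}\langle \mathbf 1,\phi_i(\mathbf W_i\mathbf x)\rangle. \tag{1}
$$
The second term, known as a field of experts or ridge regularizer, involves only convolutions $\mathbf W_i$ and scalar potentials $\phi_i$ [2]. Unser, Goujon, and Ducotterd [1] learn the derivatives $\psi_i=\phi_i'$ as linear splines with constrained slopes. In denoising, a spectrally normalized filterbank and slopes of at least $-\rho>-1$ make (1) strongly convex. The reconstruction is then unique, stable, and computable by steepest descent.

These simple models work remarkably well. Convex ridge regularizers are reported to be on par with deep input-convex networks [3, 4, 5]. Their weakly convex versions compete with BM3D [1, 4], and a related scheme comes numerically close to the minimum mean-square error (MMSE) for Lévy processes [6]. They still trail unconstrained deep denoisers, and multivariate potentials have been proposed as an improvement [7]. The experiments in [1] also show a loss of 0.1 to 0.3 dB for the synthesis formulation, which the authors attribute to training. One would like to know which of these gaps are inherent in the model.

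Existing theory does not settle the matter. Under Gaussian noise, the posterior mean solves a penalized least-squares problem [8, 9], with a 1-weakly convex penalty in the case of denoising [10]. Except in special cases, such as Gaussian images or independent pixels, this penalty is an unstructured function of all pixels. Sums of ridge functions can approximate any continuous function [11], and filter marginals determine any image distribution [12], but these results put no constraint on the potentials. Sums of *convex* ridge functions obey inequalities that general convex functions violate (see Proposition 5).

We show that this obstruction has no statistical cost for stationary images, under the mild condition that their spatial mean is deterministic.

1. **Denoising.** For ergodic images, the architecture of [1] approaches the MMSE, even with the zero-mean filters and odd profile imposed in [4] (Theorem 2).
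2. **Inverse problems.** Ridge regularizers with a strongly convex total energy approach the MMSE in ill-posed convolutional problems (Theorem 3).
3. **Prescribed stability.** For every $\rho<1$ and without any Gaussian assumption, no $\rho$-weakly convex regularizer denoises better than the ridge class. For $\rho=0$, the synthesis class does equally well (Theorem 4).
4. **Depth.** One sequence of convex ridge regularizers reproduces the reconstructions of a given deep convex regularizer, for all convolutional forward models and regularization weights at once (Corollary 1).

The main idea is that a convex *constraint*, unlike a convex *penalty*, always splits into scalar conditions, since it is an intersection of half-spaces. We therefore turn the penalty into a constraint on large windows. This is in the spirit of the equivalence of ensembles, which was used for texture models in [13]. When the level of the constraint must adapt to the image, we store it in a small perturbation of the local brightness. We also use cycle spinning [14] and the gradient form of the posterior mean [8]. The results concern expressivity: the filterbanks that we construct are very large, and we make no claim about training.

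Section 2 sets up the stationary framework. The key result (Theorem 1) is proved in Section 3 and connected to statistical estimators in Section 4. Section 5 derives the optimality theorems. Standard facts are collected in the appendix.

## 2 Mathematical Preliminaries

### 2.1 Stationary Fields and Filters

We model images as stationary random fields on $\mathbb Z^d$. All fields live on a standard probability space $\Omega$ with measure-preserving shifts $(T_k)_{k\in\mathbb Z^d}$. An element $f$ of $\mathcal H=L_2(\Omega)$ stands for the image $f[k]=f\circ T_k$, so that $\|f\|^2=\mathbb E f^2$ is its power per pixel. For a finite set $B\subset\mathbb Z^d$, we write $f[B]\in\mathbb R^B$ for the corresponding patch. The Euclidean norm is $|\cdot|$, and $\mathbb E[\,\cdot\,|Y]$ denotes conditioning on the whole field $Y$.

A *filter* $H$ is the operator on $\mathcal H$ that the spectral theorem associates with a bounded Borel frequency response such that $\hat H(-\omega)=\overline{\hat H(\omega)}$. It is *FIR* if $Hf=\sum_k h[k]f[k]$ with finitely many terms, and *zero-mean* if, in addition, $\sum_kh[k]=0$.

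Let $B_n=\{0,\dots,n-1\}^d$ and
$$
A_nf=n^{-d}\sum_{k\in B_n}f[k],\qquad P_n=\mathrm{Id}-A_n^*A_n .
$$
By the mean ergodic theorem, $A_n$ converges strongly to the conditional expectation $M$ onto the shift-invariant random variables. The filter $P_n$ is self-adjoint and zero-mean, and it converges strongly to $\mathrm{Id}-M$. For $n\ge2$, its response has range $[0,1]$.

**Definition 1.** A field is *mean-ergodic* if it belongs to $\mathcal H_m=\{f\in\mathcal H: Mf=m\}$ for some constant $m$.

If $\Omega$ is ergodic, then every field is mean-ergodic. So is every field that has a power spectral density after centering, and every finite-variance mixture of ergodic fields with a common mean.

By the *Gaussian model*, we mean
$$
Y=HX+\sigma N,\qquad \mathrm{mmse}=\|X-\mathbb E[X|Y]\|^2, \tag{2}
$$
where $X\in\mathcal H$, $\sigma>0$, and $N$ is an i.i.d. standard Gaussian field independent of $X$.

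### 2.2 Controlled Ridge Regularizers

**Definition 2.** A *ridge regularizer* is a finite sum $R(f)=\sum_i\mathbb E\,\phi_i(W_if)$, where the $W_i$ are FIR filters and each $\psi_i=\phi_i'$ is a linear spline with finitely many knots. Let $s_i$ be the smallest slope of $\psi_i$. We call $R$ *controlled* for $H$ if
$$
|\hat H(\omega)|^2+\sum_i s_i|\hat W_i(\omega)|^2\ge\nu\quad\text{for some }\nu>0\text{ and all }\omega. \tag{3}
$$
The class $\mathcal R_\rho$ consists of the ridge regularizers with $\sum_i|\hat W_i|^2\le1$ and $s_i\ge-\rho$ for all $i$.

For $0\le\rho<1$, the members of $\mathcal R_\rho$ are controlled for $H=\mathrm{Id}$. Under (3), the energy per pixel $\frac12\|Y-Hf\|^2+R(f)$ is $\nu$-strongly convex with a Lipschitz gradient. Its minimizer $f_R\in\mathcal H$ is the limit of
$$
f^{(t+1)}=f^{(t)}-\gamma\Big(H^*(Hf^{(t)}-Y)+\sum_iW_i^*\psi_i(W_if^{(t)})\Big),\qquad f^{(0)}=0, \tag{4}
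$$
for a small step $\gamma>0$. In particular, $f_R$ is a function of the field $Y$. Its error is the one observed on large finite images.

**Proposition 1.** *Let $H$ be FIR, $R$ controlled, and $X,Y\in\mathcal H$. Let $\mathbf x_n$ minimize (1) on $\mathbb R^{B_n}$, with circular convolutions and $\mathbf y=Y[B_n]$. Then $n^{-d}\,\mathbb E|\mathbf x_n-X[B_n]|^2\to\|f_R-X\|^2$.*

*Proof.* The eigenvalues of a circular convolution are samples of its frequency response. Hence, (4) and its finite counterparts are contractions with a common factor. The mean-square distance per pixel between the $t$th iterate and the minimizer thus tends to zero, uniformly in $n$. For fixed $t$, each pixel of the iterate is a fixed Lipschitz function of the data in a bounded window. The finite and stationary iterates therefore agree outside $O(n^{d-1})$ boundary pixels, where both have bounded second moments. We let $n\to\infty$ and then $t\to\infty$. ∎

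For a convex $C:\mathcal H\to\mathbb R$, we write $g\in\partial_\epsilon C(f')$ if $C(f)\ge C(f')+\langle g,f-f'\rangle-\epsilon$ for all $f$. Such approximate subgradients suffice to locate a minimizer.

**Proposition 2.** *Let $C$ be convex and continuous, and let $S\ge\nu\,\mathrm{Id}$ be bounded and self-adjoint, with $\nu>0$. If $g\in\partial_\epsilon C(f')$, then the minimizer $\hat f$ of $\frac12\langle Sf,f\rangle-\langle\Theta,f\rangle+C(f)$ satisfies*
$$
\|\hat f-f'\|\le \tfrac2\nu\|Sf'+g-\Theta\|+\sqrt{2\epsilon/\nu}. \tag{5}
$$

*Proof.* Let $\Delta=\|\hat f-f'\|$. A comparison of the energies at $\hat f$ and $f'$ gives $0\ge\frac\nu2\Delta^2-\|Sf'+g-\Theta\|\Delta-\epsilon$, which implies (5). ∎

## 3 Emulation Theorem for Convex Regularizers

The following theorem applies to every convex piecewise-linear function of a patch and, in particular, to input-convex ReLU networks of any depth. It compares the two regularizers after a small displacement of the image, which is all that minimization requires.

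**Theorem 1.** *Suppose that we are given*

- *a finite set $B\ni0$ and a function $q(x)=\max_{a\in\mathcal A}(\langle v_a,x\rangle+b_a)$ on $\mathbb R^B$ with $\mathcal A$ finite, which defines $J(f)=\mathbb E\,q(f[B])$;*
- *a mean $m\in\mathbb R$ and a finite set $\mathcal F\subset\mathcal H_m$;*
- *a tolerance $\epsilon>0$.*

*Then there is a convex ridge regularizer*
$$
C(f)=c+\Lambda\,\mathbb Ef+\frac K2\sum_{i=1}^I\mathbb E\,(V_if-\tau_i)_+^2 \tag{6}
$$
*such that $C\ge J-\epsilon$ on $\mathcal H$ and such that every $f\in\mathcal F$ admits a bounded field $f'$ with*
$$
\|f'-f\|\le\epsilon,\qquad C(f')\le J(f)+\epsilon .
$$
*If $\Omega$ is ergodic, $q$ is even, and $\mathcal F$ is a singleton, then one can replace (6) by*
$$
C(f)=c+\frac K2\sum_{i=1}^I\mathbb E\,(|V_if|-\tau_i)_+^2,\qquad\tau_i>0, \tag{7}
$$
*where the $V_i$ are zero-mean whenever every $v_a$ sums to zero.*

*Proof.* The functional $J$ is Lipschitz on $\mathcal H$. Bounded fields are dense in $\mathcal H_m$, as one sees by truncating $f$ to $\tilde f$ and forming $\tilde f-M\tilde f+m$. We may thus assume that the members of $\mathcal F$ are bounded. With $c$ and $\Lambda$ to be chosen, we set
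$$p(x)=q(x)-c-\Lambda x_0 .$$

*Step 1: The regularizer.* A sum of maxima of affine functions is again a maximum of affine functions. For any window size $L$, the selection of one piece of $p$ at each pixel of $B_L$ therefore yields FIR filters $V_i$ and numbers $\tau_i$ such that
$$
A_L\big(p(f[B])\big)=\max_{i\le I}\,(V_if-\tau_i)\quad\text{for all }f\in\mathcal H,\qquad I=|\mathcal A|^{L^d}. \tag{8}
$$
We use them in (6), with $K=1/\epsilon$. The expectation of (8) is $J(f)-c-\Lambda\mathbb Ef$. Since $\frac K2t_+^2\ge t-\frac1{2K}$, we get $C\ge J-\epsilon$. Moreover, $C(f')=c+\Lambda\mathbb Ef'$ whenever
$$
A_L\big(p(f'[B])\big)\le0\quad\text{almost surely}. \tag{9}
$$

*Step 2: From a global average to every window.* Suppose that $f^\circ$ is bounded and that, for some $b\in\mathbb R$ and $\beta>0$,
$$
M\big(p(f^\circ[B])\big)\le-\beta,\qquad p(b\mathbf 1)\le-\beta. \tag{10}
$$
We claim that there are bounded fields $f'$, arbitrarily close to $f^\circ$ in $\mathcal H$, each of which satisfies (9) for all large $L$.

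Call a translate of $B_\ell$ *good* if the average of $p(f^\circ[k+B])$ over its pixels $k$ is at most $-\beta/2$. By the mean ergodic theorem, the probability $\pi_\ell$ that $B_\ell$ is not good tends to zero. For $s\in B_\ell$, tile $\mathbb Z^d$ by the boxes $s+\ell j+B_\ell$, $j\in\mathbb Z^d$. Let $x^{(s)}$ be the image that equals $f^\circ$ on the good boxes of this tiling and $b$ on the others. The average of these $\ell^d$ images is the stationary field
$$f'=\chi f^\circ+(1-\chi)b,$$
where $\chi[k]$ is the fraction of good boxes among those that contain $k$. Since $\mathbb E(1-\chi)^2\le\pi_\ell$, we have $f'\to f^\circ$ as $\ell\to\infty$.

The values of $p$ on the patches of $x^{(s)}$ are bounded independently of $\ell$. In each box of the tiling, all but $O(\ell^{d-1})$ patches lie inside the box. Also, all but $O(\ell L^{d-1})$ pixels of $B_L$ belong to boxes contained in $B_L$. Hence,
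$$
L^{-d}\sum_{k\in B_L}p\big(x^{(s)}[k+B]\big)\le-\beta/2+O(1/\ell)+O(\ell/L),
$$
with deterministic constants. The right-hand side is negative if we take first $\ell$ and then $L$ large. As $p$ is convex, averaging over $s$ gives (9).

*Step 3: Choice of the parameters.* For $f\in\mathcal F$, the variable $\kappa=M(q(f[B]))$ is bounded and shift-invariant, with $\mathbb E\kappa=J(f)$. We store it in the brightness by setting
$$
f^\circ=f+\kappa/\Lambda,\qquad c=\epsilon/2-\Lambda m .
$$
Since $Mf=m$ and $q$ is Lipschitz,
$$
M\big(p(f^\circ[B])\big)=M\big(q(f^\circ[B])\big)-\kappa-\epsilon/2=-\epsilon/2+O(1/\Lambda).
$$
In addition, $p((m+1)\mathbf 1)=q((m+1)\mathbf 1)-\epsilon/2-\Lambda$. We fix $\Lambda\ge1$ so large that, for all $f\in\mathcal F$, (10) holds with $b=m+1$ and $\|f^\circ-f\|\le\epsilon/2$. Step 2 provides a common $L$ and fields $f'$ that satisfy (9) and $\|f'-f^\circ\|\le\epsilon/(2\Lambda)$. Then
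$$
C(f')\le c+\Lambda\mathbb Ef^\circ+\epsilon/2=J(f)+\epsilon .
$$

*Step 4: The even case.* We take $\Lambda=0$, $c=J(f)+\epsilon$, and $f^\circ=f$. An even convex function is minimal at the origin, so $p(0)\le-\epsilon$. Ergodicity gives $M(p(f[B]))=-\epsilon$. Thus, (10) holds with $b=0$.

We may assume that the pieces of $q$ come in pairs $(\pm v_a,b_a)$. The pieces in (8) then come in pairs $(\pm V_i,\tau_i)$, with $\tau_i\ge-p(0)>0$. The penalties in (7) dominate those in (6) and still vanish under (9), which proves both bounds. Finally, each $V_i$ is an average of shifted copies of the $v_a$. ∎

A first consequence is that the shallow substitute does not need to know the inverse problem in which it will be deployed.

**Corollary 1.** *Let $J$ be as in Theorem 1, with $q(x+t\mathbf 1)=q(x)$ for all $x$ and $t$. There is a sequence $(C_n)$ of convex ridge regularizers with the following property. For every filter $H$, all $\lambda,\nu>0$, and all centered data $Y\in\mathcal H_0$, the minimizer of*
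$$
E_n(f)=\tfrac12\|Y-Hf\|^2+\lambda C_n(f)+\tfrac\nu2\|f\|^2
$$
*converges to the minimizer $\hat f$ of the energy $E$ in which $C_n$ is replaced by $J$.*

*Proof.* We obtain $C_n$ from Theorem 1 with $\epsilon=1/n$, where $\mathcal F$ consists of the first $n$ terms of a dense sequence in $\mathcal H_0$. Replacing $f$ by $f-Mf$ preserves $J$ and, by orthogonality, does not increase the other terms of $E$. Hence, $\hat f\in\mathcal H_0$, and there are $f_n'\to\hat f$ with $\limsup C_n(f_n')\le J(\hat f)$. The minimizer $\hat f_n$ of $E_n$ satisfies
$$E(\hat f_n)\le E_n(f_n')+\lambda/n\le E(\hat f)+o(1).$$
The strong convexity of $E$ gives the claim. ∎

## 4 Ridge Regularizers Related to Monotone Estimators

### 4.1 Estimator Specified Through a Patch Potential

**Definition 3.** A *patch potential* is a convex function $u:\mathbb R^B\to\mathbb R$ with a Lipschitz gradient. It defines the estimator
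$$
D(\theta)[k]=\sum_{b\in B}\partial_bu\big(\theta[k-b+B]\big).
$$
On $L$-periodic images, which we identify with $\mathbb R^{B_L}$, this is the gradient of $U_L(\theta)=\sum_{k\in B_L}u(\theta[k+B])$. We denote the set of these estimators by $\mathcal D$. For $\mu>0$, we write $D\in\mathcal D_\mu$ if $\nabla U_L$ is $(1/\mu)$-Lipschitz for all $L$.

If $\nabla u$ is $\beta$-Lipschitz, then $D$ is $\beta|B|$-Lipschitz, both on periodic images and on $\mathcal H$. Every $D\in\mathcal D$ thus belongs to $\mathcal D_\mu$ for all small $\mu$. The set $\mathcal D$ is closed under addition and under
$$
D\longmapsto m+G^*D(G\,\cdot+\,m') \tag{11}
$$
for FIR filters $G$ and constants $m,m'$. Indeed, the new potential is $u((G\theta)[B]+m'\mathbf 1)+m\,\theta[0]$. If $|\hat G|\le1$, then (11) preserves $\mathcal D_\mu$.

Estimators on finite blocks are converted to this form by cycle spinning. Let $u_0$ be convex on $\mathbb R^{B_n}$ with a $(1/\mu)$-Lipschitz gradient. The potential $u=n^{-d}u_0$ defines some $D\in\mathcal D_\mu$, which averages the estimates from all blocks that contain a pixel. Jensen's inequality and stationarity give
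$$
\|D(Y)-X\|^2\le n^{-d}\,\mathbb E\big|\nabla u_0(Y[B_n])-X[B_n]\big|^2. \tag{12}
$$

**Proposition 3.** *Let $X$ and $\Theta$ be mean-ergodic, $D\in\mathcal D_\mu$, and $\delta>0$. There is a field $f^*$ with $\|f^*-X\|\le\|D(\Theta)-X\|+\delta$ and with the following property. For every $\epsilon>0$, there are a regularizer $C$ of the form (6), a bounded field $f'$, and $g\in\partial_\epsilon C(f')$ such that*
$$
\|f'-f^*\|\le\epsilon,\qquad\|\mu f'+g-\Theta\|\le\epsilon. \tag{13}
$$
*If $\Omega$ is ergodic, $\mathbb EX=\mathbb E\Theta=0$, and $u$ is even, then one can take $\mathbb Ef^*=0$ and $C$ of the form (7) with zero-mean filters.*

*Proof.* *Step 1: Centering.* Let $m=\mathbb EX$ and $D_n(\theta)=m+P_nD(P_n\theta+\mathbb E\Theta)$. Then $D_n\in\mathcal D_\mu$, and $D_n$ maps $\mathcal H$ into $\mathcal H_m$. Mean-ergodicity implies that
$$D_n(\Theta)-X\to(\mathrm{Id}-M)\big(D(\Theta)-X\big).$$
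We replace $D$ by $D_n$ for a large $n$ and set $f^*=D(\Theta)$. It remains to prove the property with $O(\epsilon)$ in place of $\epsilon\le1$.

*Step 2: Inversion.* Choose a field $\Theta^\circ$ with values in a finite symmetric set $\Gamma\subset\mathbb R$ such that $\|\Theta^\circ-\Theta\|\le\epsilon$. Then $f^\circ=D(\Theta^\circ)\in\mathcal H_m$ is within $O(\epsilon)$ of $f^*$.

By (C1), the function $G_L=U_L^*-\frac\mu2|\cdot|^2$ is convex. At the point $x_\theta=\nabla U_L(\theta)$, it has the subgradient $v_\theta=\theta-\mu x_\theta$. We define
$$
q(x)=L^{-d}\max_{\theta\in\Gamma^{B_L}}\big(G_L(x_\theta)+\langle v_\theta,x-x_\theta\rangle\big),\qquad J(f)=\mathbb E\,q(f[B_L]).
$$
Each piece supports $G_L$, so that $q(x)\ge q(x_\theta)+L^{-d}\langle v_\theta,x-x_\theta\rangle$ for all $x$ and all $\theta\in\Gamma^{B_L}$. The entries of $x_\theta$, $v_\theta$, and $f^\circ$ are bounded independently of $L$. In particular, $q$ is $O(L^{-d})$-Lipschitz for the $\ell_1$-norm.

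Now take $\theta=\Theta^\circ[B_L]$. Since $D$ is local, $x_\theta$ and $f^\circ[B_L]$ differ in only $O(L^{d-1})$ entries. Therefore,
$$
q(x)\ge q(f^\circ[B_L])+L^{-d}\big\langle v_\theta,x-f^\circ[B_L]\big\rangle-O(1/L),
$$
uniformly in $x$. We substitute $x=f[B_L]$ and take expectations, which gives
$$
J(f)\ge J(f^\circ)+\langle g,f-f^\circ\rangle-O(1/L),\qquad g=L^{-d}\sum_{k\in B_L}(v_\theta)_k\circ T_{-k}.
$$
All but $O(L^{d-1})$ terms of the last sum equal $\Theta^\circ-\mu f^\circ$. For large $L$, we thus have
$$
g\in\partial_\epsilon J(f^\circ),\qquad\|\mu f^\circ+g-\Theta\|\le2\epsilon. \tag{14}
$$

*Step 3: Emulation.* We apply Theorem 1 to $J$ and $\mathcal F=\{f^\circ\}$. For every $f\in\mathcal H$,
$$
C(f)\ge J(f^\circ)+\langle g,f-f^\circ\rangle-2\epsilon\ge C(f')+\langle g,f-f'\rangle-(3+\|g\|)\epsilon .
$$
By (14), $\|g\|$ remains bounded as $\epsilon\to0$. This proves the first claim.

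Under the additional hypotheses, Step 1 preserves the evenness of $u$, so $q$ is even. Also, $\mathbb Ef^*=\mathbb Ef^\circ=0$, and (14) gives $|\mathbb Eg|\le2\epsilon$. Now, $P_nf^\circ\to f^\circ$ and $P_ng\to g-\mathbb Eg$, while $J$ is Lipschitz. For large $n$, the pair $(J\circ P_n,P_ng)$ therefore satisfies (14) with $3\epsilon$ in place of $\epsilon$. The patch function of $J\circ P_n$ is even, and the coefficients of each of its pieces sum to zero. We can then use (7) in Step 3. ∎

### 4.2 Estimator Specified as a Posterior Mean

We next show that $\mathcal D$ is rich enough for Bayesian reconstruction, including the frequencies that $H$ removes.

**Proposition 4.** *In the Gaussian model (2), $\mathbb E[X|Y]$ belongs to the closure $\mathcal K$ of $\{D(H^*Y):D\in\mathcal D\}$. If $H=\mathrm{Id}$ and $\Omega$ is ergodic, then even patch potentials suffice.*

*Proof.* *Step 1: Denoising.* Let $H=\mathrm{Id}$. The posterior mean of $X[B_n]$ given $Y[B_n]=y$ is the gradient of the smooth convex function
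$$
u_0(y)=\sigma^2\log\mathbb E\exp\Big(\sigma^{-2}\big(\langle y,X[B_n]\rangle-\tfrac12|X[B_n]|^2\big)\Big).
$$
At pixels farther than $r$ from the boundary of $B_n$, its error is at most that of the posterior mean given a window of radius $r$. The latter tends to $\mathrm{mmse}$ by martingale convergence. At the other pixels, the error is at most $\|X\|^2$. The error per pixel therefore tends to $\mathrm{mmse}$ as $n\to\infty$.

By (C2) and dominated convergence, we may replace $u_0$ by a Moreau envelope at an arbitrarily small cost. Then (12) provides $D\in\mathcal D$ for which
$$\|D(Y)-\mathbb E[X|Y]\|^2=\|D(Y)-X\|^2-\mathrm{mmse}$$
is arbitrarily small.

To obtain an even potential in the ergodic case, we apply this construction to $(\xi X,\xi Y)$, where $\xi$ is one independent fair sign shared by all pixels. The resulting $D$ is odd, so $\|D(Y)-X\|=\|D(\xi Y)-\xi X\|$. It remains to check that the two models have the same MMSE.

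- If $Y$ and $-Y$ have the same law, then so do $X$ and $-X$, because Gaussian characteristic functions do not vanish. The two models then coincide.
- Otherwise, the laws of $Y$ and $-Y$ are distinct and ergodic, hence mutually singular. Then $\xi$ is a function of $\xi Y$, and $\mathbb E[\xi X|\xi Y]=\xi\,\mathbb E[X|Y]$.

*Step 2: Observed frequencies.* For general $H$, let $\Theta=H^*Y$. For $\kappa\ge0$, let $\Pi_\kappa$ be the filter whose response is the indicator of $\{|\hat H|>\kappa\}$, and put
$$
Y_\kappa=\Pi_\kappa Y,\qquad Z=\Pi_\kappa HX,\qquad N'=\sigma(\mathrm{Id}-\Pi_\kappa)N .
$$
The fields $N'$ and $\Pi_\kappa N$ are jointly Gaussian and uncorrelated at all lags. Hence, $N'$ is independent of $(X,Y_\kappa)$. Moreover, $Y_\kappa+N'=Z+\sigma N$, and both summands on the left can be recovered from this field by filtering.

By Step 1, $\mathbb E[Z|Y_\kappa+N']=\mathbb E[Z|Y_\kappa]$ is thus a limit of fields $D(Y_\kappa+N')$. Conditioning such a field on $Y_\kappa$ does not increase the approximation error. It yields $\bar D(Y_\kappa)$, where $\bar D$ has the patch potential $x\mapsto\mathbb E\,u(x+N'[B])$.

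For $\kappa>0$, let $G$ have the response $1/\overline{\hat H}$ on $\{|\hat H|>\kappa\}$ and zero elsewhere. Then $G\Theta=Y_\kappa$ and $G^*Z=\Pi_\kappa X$. With FIR approximations $G_j$ of $G$ as in (E1), we have $G_j^*\bar D(G_j\Theta)\to G^*\bar D(Y_\kappa)$. In view of (11), it follows that
$$
G^*\mathbb E[Z|Y_\kappa]=\Pi_\kappa\mathbb E[X|Y_\kappa]\in\mathcal K .
$$
As $\kappa\downarrow0$, the $\sigma$-fields generated by the $Y_\kappa$ increase to that of $Y_0$, which is also that of $\Theta$. Since $Y-Y_0$ is independent of $(X,Y_0)$, we have $\mathbb E[X|Y_0]=\mathbb E[X|Y]$. Martingale convergence then gives $\Pi_0\mathbb E[X|Y]\in\mathcal K$.

*Step 3: Missing frequencies.* Let $h\in C_c^\infty(\mathbb R^B)$ and $\beta>0$. On $\mathbb R\times\mathbb R^B$, consider
$$
w(t,x)=\eta\sin(t/\eta)\,h(x)+\tfrac a2t^2+\tfrac\beta2|x|^2 .
$$
We choose $\eta>0$ with $\eta\|\nabla^2h\|_\infty\le\beta/2$ and then $a\ge\|h\|_\infty/\eta+2\|\nabla h\|_\infty^2/\beta$. The Hessian of $w$ is bounded and, by the Schur-complement criterion, positive semidefinite.

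Let $F_j$ be FIR approximations of $\mathrm{Id}-\Pi_0$. The patch potential $w((F_j\theta)[0],\theta[B])$ defines the estimator
$$
D_j(\Theta)=F_j^*\Big(\cos\big(\tfrac{F_j\Theta}{\eta}\big)h(\Theta[B])+aF_j\Theta\Big)+\sum_{b\in B}\Big(\eta\sin\big(\tfrac{F_j\Theta}\eta\big)\,\partial_bh(\Theta[B])\Big)[-b]+\beta|B|\,\Theta .
$$
Since $F_j\Theta\to(\mathrm{Id}-\Pi_0)H^*Y=0$, this converges to $(\mathrm{Id}-\Pi_0)h(\Theta[B])+\beta|B|\Theta$. Letting $\beta\to0$, we find that $(\mathrm{Id}-\Pi_0)h(\Theta[B])\in\mathcal K$.

As $B$ and $h$ vary, the fields $h(\Theta[B])$ are dense among the square-integrable functions of $\Theta$. By Step 2, $\mathbb E[X|Y]$ is such a function. Hence, $(\mathrm{Id}-\Pi_0)\mathbb E[X|Y]\in\mathcal K$. The result follows because $\mathcal K$ is closed under addition. ∎

## 5 Optimal Potentials for Image Reconstruction

### 5.1 Denoising with a Shared Profile

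We start with the parameterization used in the experiments of [1], to which we add the restrictions of [4].

**Theorem 2.** *Let $X$ be a stationary ergodic field with finite variance, let $Y=X+\sigma N$ as in (2), and let $\varepsilon>0$. There exist*

- *zero-mean FIR filters $W_0,\dots,W_I$ with $\max_\omega\sum_i|\hat W_i(\omega)|^2=1$;*
- *a profile $\psi(t)=-\rho t+K'\,\mathrm{sign}(t)(|t|-1)_+$ with $0<\rho<1$ and $K'>0$;*
- *scales $\alpha_i>0$,*

*such that the ridge regularizer $R\in\mathcal R_\rho$ with $\psi_i(t)=\psi(\alpha_it)/\alpha_i$ satisfies*
$$\|f_R-X\|^2\le\mathrm{mmse}+\varepsilon .$$

*Proof.* We work on the space generated by $(X,N)$, which is ergodic by (E2). A denoiser with zero-mean filters commutes with the addition of constants, so we may assume that $\mathbb EX=0$. Proposition 4 provides a nearly optimal $D\in\mathcal D_\mu$ with an even potential and $\mu<1$. Proposition 3, with $\Theta=Y$, then gives a centered $f^*$ such that $\|f^*-X\|^2\le\mathrm{mmse}+\varepsilon/2$. We fix $f^*$ and $\rho=1-\mu$.

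For $0<\epsilon<1$, take $C$ of the form (7), together with $f'$ and $g$ as in (13). Choose $\gamma>0$ such that $\gamma^2\sum_{i\ge1}|\hat V_i|^2\le\epsilon$ and set
$$
W_i=\gamma V_i,\qquad\alpha_i=\frac1{\gamma\tau_i},\qquad K'=\frac K{\gamma^2}.
$$
Next, choose $n\ge2$ with $\|f^*-P_n^2f^*\|\le\epsilon$ and let $W_0=\gamma_0P_n$. By continuity, some $\gamma_0^2\in[1-\epsilon,1]$ gives the required normalization. Since $f'$ is bounded, we can choose $\alpha_0$ such that $|W_0f'|\le1/\alpha_0$.

Up to a constant, the resulting energy is that of Proposition 2 with
$$
S=\mathrm{Id}-\rho\sum_{i\ge0}W_i^*W_i\ \ge\ \mu\,\mathrm{Id}
$$
and with the convex part $C(f)+\frac{K'}2\mathbb E(|W_0f|-1/\alpha_0)_+^2$. The added term is nonnegative and vanishes at $f'$, so $g$ remains an $\epsilon$-subgradient. Moreover,
$$
\|Sf'-\mu f'\|\le\Big\|\Big(\mathrm{Id}-\sum_iW_i^*W_i\Big)f'\Big\|\le2\epsilon+2\epsilon\|f^*\| .
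$$
By (5) and (13), $f_R\to f^*$ as $\epsilon\to0$. ∎

By Proposition 1, the same filterbank is nearly optimal on all sufficiently large finite images.

### 5.2 Ill-Posed Inverse Problems

The next theorem covers every blur with a continuous frequency response, as well as every ideal Fourier mask with an open passband.

**Theorem 3.** *In the Gaussian model (2), let $X$ be mean-ergodic and $|\hat H|$ lower-semicontinuous. For every $\varepsilon>0$, there is a ridge regularizer $R$, controlled for $H$ and with at most one knot in each $\psi_i$, such that*
$$\|f_R-X\|^2\le\mathrm{mmse}+\varepsilon .$$

*Proof.* The field $\Theta=H^*Y$ is mean-ergodic because filters commute with $M$ and $MN=0$. Propositions 4 and 3 provide $\mu>0$ and $f^*$ with $\|f^*-X\|^2\le\mathrm{mmse}+\varepsilon/2$. For $\epsilon>0$, take $C$, $f'$, and $g$ as in (13).

The function $|\hat H|^2$ is an increasing limit of continuous even functions. There are thus uniformly bounded, real, even trigonometric polynomials $p_j\le|\hat H|^2$ that converge to it pointwise. Let $Q_j$ be the filter with response $\mu-p_j$, and set
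$$
R(f)=C(f)+\tfrac12\langle Q_jf,f\rangle .
$$
The polynomial $\mu-p_j$ is a real linear combination of $1$ and of functions $|1-\mathrm e^{\mathrm i\langle k,\omega\rangle}|^2$. The quadratic term is therefore a ridge regularizer with linear $\psi_i$, whose filters are the identity and finite differences. The channels of $C$ have $s_i=0$. Hence, the left-hand side of (3) equals $\mu+|\hat H|^2-p_j\ge\mu$, and $R$ is controlled.

The operators $S=H^*H+Q_j\ge\mu\,\mathrm{Id}$ converge strongly to $\mu\,\mathrm{Id}$. We choose $j$ such that $\|Sf'-\mu f'\|\le\epsilon$. By (5) and (13), $f_R\to f^*$ as $\epsilon\to0$. ∎

### 5.3 Prescribed Weak Convexity and the Synthesis Formulation

In Theorem 2, the modulus $\rho$ may have to approach $1$. We now fix it and compare the ridge class with all regularizers of the same modulus, whether deep, nonlocal, or tailored to the image size. Let
$$
e_\rho(n)=\inf_r\ n^{-d}\,\mathbb E\big|\mathrm{prox}_r(Y[B_n])-X[B_n]\big|^2,
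$$
where $r$ ranges over the proper lower-semicontinuous functions on $\mathbb R^{B_n}$ such that $r+\frac\rho2|\cdot|^2$ is convex.

A *convex synthesis denoiser* returns $\sum_iW_i^*z_i$, where the fields $z_i$ minimize
$$
\tfrac12\Big\|Y-\sum_iW_i^*z_i\Big\|^2+\sum_i\mathbb E\,\chi_i(z_i). \tag{15}
$$
Here, the $W_i$ are FIR with $\sum_i|\hat W_i|^2\le1$. The $\chi_i$ are convex potentials, possibly extended-valued, whose proximal maps are linear splines with slopes in $[0,1)$.

**Theorem 4.** *Let $X,Y\in\mathcal H$ be mean-ergodic, with an arbitrary joint law, and let $0\le\rho<1$. Then*
$$
\inf_{R\in\mathcal R_\rho}\|f_R-X\|^2=\inf_ne_\rho(n)=\lim_{n\to\infty}e_\rho(n), \tag{16}
$$
*where $f_R$ is computed with $H=\mathrm{Id}$. For $\rho=0$, this is also the infimum of the errors of the convex synthesis denoisers.*

*Proof.* The finite version of any $R\in\mathcal R_\rho$ is $\rho$-weakly convex. By Proposition 1, the left-hand side of (16) is thus at least $\limsup_ne_\rho(n)$.

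Conversely, fix $n$ and $r$, and let $\mu=1-\rho$. By (C1) and (12), some $D\in\mathcal D_\mu$ has an error per pixel no larger than that of $\mathrm{prox}_r$. We apply Proposition 3 with $\Theta=Y$ and set
$$R(f)=C(f)-\tfrac\rho2(1-\epsilon)\|f\|^2 .$$
This regularizer belongs to $\mathcal R_\rho$. Its quadratic and affine terms use the filter $\sqrt{1-\epsilon}\,\mathrm{Id}$. Its other terms use the filters $\gamma V_i$ and the potentials $\frac K2(t/\gamma-\tau_i)_+^2$, with $\gamma$ small. Proposition 2, with $S=(\mu+\rho\epsilon)\mathrm{Id}$, shows that $f_R\to f^*$ as $\epsilon\to0$. Since $\delta$, $n$, and $r$ are arbitrary, (16) follows.

For the synthesis model, let $\phi_i=\chi_i^*$. By (C3), the condition on $\mathrm{prox}_{\chi_i}$ holds exactly when $\psi_i=\phi_i'$ is a nondecreasing linear spline. Synthesis denoisers therefore correspond to the members $R$ of $\mathcal R_0$. The fields $z_i=\psi_i(W_if_R)$ satisfy
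$$Y-\sum_iW_i^*z_i=f_R,\qquad W_if_R\in\partial\chi_i(z_i),$$
so they minimize (15). The output is $Y-f_R$, and its error is $\|f_R-(Y-X)\|^2$. We now apply (16) to the target $Y-X$. By (C3), this target has the same $e_0(n)$ as $X$. ∎

### 5.4 Role of the Spatial Mean

Theorem 1 uses the brightness of the image as an auxiliary variable. When this variable is not available, the ridge structure can be a real limitation.

**Proposition 5.** *Without mean-ergodicity, (16) can fail for every $\rho\in[0,1)$.*

*Proof.* Let $d=1$. Let $X$ and $Y$ be 3-periodic, with $Y[B_3]$ standard Gaussian and $X[B_3]=\mathrm{prox}_{|\cdot|_\infty}(Y[B_3])$. The pair is stationary, and $e_\rho(3)=0$.

Suppose that $f_{R_j}\to X$ for some $R_j\in\mathcal R_\rho$. By (4), $f_{R_j}[B_3]=\mathrm{prox}_{r_j}(Y[B_3])$, where $r_j$ is the version of $R_j$ on $\mathbb R^3$. Put $c_j=r_j+\frac12|\cdot|^2$ and $c=|\cdot|_\infty+\frac12|\cdot|^2$. The maps $\nabla c_j^*=\mathrm{prox}_{r_j}$ are uniformly Lipschitz, so they converge locally uniformly to $\nabla c^*$. After an adjustment of additive constants, (C4) gives $c_j\to c$ pointwise.

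Each $c_j$ is a sum of the convex potentials $\phi_i(t)+\frac\rho2t^2$, applied to linear forms, plus a positive-semidefinite quadratic form. It is thus a sum of convex ridge functions. It therefore satisfies (C5) for vectors, and so does $c$. For the three vectors $t(-1,1,1)$, $t(1,-1,1)$, and $t(1,1,-1)$, this inequality reads $4t+5t^2\ge6t+3t^2$, which is false for $0<t<1$. ∎

## 6 Conclusion

We have shown that one layer of convolutions and slope-constrained splines suffices for Bayes-optimal reconstruction of mean-ergodic images in Gaussian noise, with a strongly convex energy throughout. For such images and a given modulus of weak convexity, depth and multivariate potentials cannot lower the best achievable denoising error. In the convex case, neither can the choice between analysis and synthesis. Within this model, the gaps seen in practice must come from the size of the filterbank or from training.

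Several questions remain open. The number of channels in (8) is exponential in the area of the window, and the splines can be very steep; we do not know the best tradeoff between size and accuracy. The optimal regularizers of Theorems 2 and 3 depend on $H$ and $\sigma$. We have not treated the weakly convex synthesis model, whose energy is nonconvex in general. Finally, Proposition 5 does not decide whether mean-ergodicity is needed when the noise is Gaussian.

## Appendix: Standard Facts

### A.1 Convex Analysis

All functions below are proper and lower-semicontinuous on a Euclidean space, and $u^*$ is the convex conjugate of $u$. For (C1)–(C3), see [15].

**(C1)** A convex function $u$ has a $(1/\mu)$-Lipschitz gradient if and only if $u^*-\frac\mu2|\cdot|^2$ is convex. In particular, if $r+\frac\rho2|\cdot|^2$ is convex with $\rho<1$, then $\mathrm{prox}_r=\nabla(r+\frac12|\cdot|^2)^*$ is $(1-\rho)^{-1}$-Lipschitz.

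**(C2)** Let $u$ be convex and differentiable. Its Moreau envelopes $u_\tau(y)=\min_x\big(u(x)+\frac1{2\tau}|x-y|^2\big)$ are convex with Lipschitz gradients, and they are even if $u$ is. Moreover, $|\nabla u_\tau|\le|\nabla u|$, and $\nabla u_\tau\to\nabla u$ pointwise as $\tau\downarrow0$.

**(C3)** For convex $r$, one has $\mathrm{prox}_r+\mathrm{prox}_{r^*}=\mathrm{Id}$.

**(C4)** Let $c_j$ and $c$ be convex, with $c$ and $c^*$ finite everywhere. If $c_j^*\to c^*$ pointwise, then $c_j\to c$ pointwise [16, Theorems 7.17 and 11.34].

**(C5)** Every convex $\phi:\mathbb R\to\mathbb R$ satisfies Popoviciu's inequality [17]:
$$
\sum_{i=1}^3\phi(x_i)+3\phi\Big(\frac{x_1+x_2+x_3}3\Big)\ge2\sum_{i<j}\phi\Big(\frac{x_i+x_j}2\Big).
$$

### A.2 Stationary Fields

**(E1)** For every filter $G$, there are uniformly bounded FIR filters $G_j$ such that $G_j\to G$ and $G_j^*\to G^*$ strongly. Indeed, since $\mathcal H$ is separable, one finite measure dominates all spectral measures. With respect to it, $\hat G$ is an almost-everywhere limit of uniformly bounded trigonometric polynomials. Consequently, $GY$ is a function of the field $Y$, and $G$ commutes with $M$ and with $\mathbb E[\,\cdot\,|Y]$.

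**(E2)** An ergodic field and an independent i.i.d. field are jointly ergodic. Two distinct stationary ergodic laws are mutually singular [18].
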